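\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\If}{\mathsf{I}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tZ}{\widetilde Z}

\title{Exact Fast Rates and Optimal Constants in Information-Theoretic Generalization for Set-Input Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration, CVaR and distributionally robust (DRO) risks score a predictor by solving an optimization problem on a whole batch. Futami and Fujisawa bound the validation--training gap of such objectives by a worst-case sub-Gaussian parameter times $\sqrt{2\If}$, where $\If$ is the functional conditional mutual information, and leave fast rates open. We replace that parameter by an explicit functional of the optimizers actually selected. For suprema of nonnegative scores to which one example contributes at most $\beta$, the expected training and validation values $a,b$ then satisfy $a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}\le\beta\If$, whatever the size of the auxiliary class. This is best possible for every $(a,b,\beta)$. For all stable objectives we prove a Bernstein bound with optimal leading constant, which gains a factor $\sqrt2$ even for pointwise losses. With matching learners, these results determine the worst-case gap for $1\ll\If\ll n$. We obtain its leading constant for multicalibration, CVaR and KL-DRO. For Cressie--Read DRO its order is $(\If/n)^{1/(c^*\vee2)}$, where the earlier bound was $n^{-1/(c^*\vee2)}\sqrt{\If}$.
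\end{abstract}

\section{Introduction}

A predictor with small average loss can still fail on a subgroup, in the tail, or after a shift in distribution. Criteria designed to detect these failures inspect a batch and then choose a witness, a threshold or a reweighting. They are therefore outside the scope of the usual conditional mutual information (CMI) bounds, which treat averages of a fixed loss~\cite{SZ,HRVG,HD}.

Futami and Fujisawa~\cite{FF} call such criteria \emph{set-input optimization-valued objectives}. Their main theorem bounds the expected validation--training gap by $L_\Gamma\sqrt{2\If}$. Here $\If$ is the functional CMI (fCMI), and $L_\Gamma$ is a sub-Gaussian parameter valid for every predictor and supersample. No complexity term for the auxiliary class appears. However, the bound does not improve when the training value is small. The authors explain why the known fast-rate argument does not carry over, and they list fast rates and sharper parameters as open directions.

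We address both. Theorem~\ref{thm:main} contains their theorem and needs no sub-Gaussian assumption, since it pays only for the scores of the selected optimizers. It leads to an exact fast rate for suprema of nonnegative scores (Theorem~\ref{thm:fast}) and to the correct exponent of $\If$ for Cressie--Read DRO (Corollary~\ref{cor:dro}). A second argument uses the fact that validation points are i.i.d.\ given the predictor, which is lost when one maximizes over supersamples. It gives a variance-dependent bound for every stable objective (Theorem~\ref{thm:stable}). One family of learners shows that these bounds are sharp (Theorem~\ref{thm:sharp}). Table~\ref{tab} summarizes the comparison.

\section{Preliminaries}

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $D(\cdot\|\cdot)$ is the KL divergence. Put
\[
h(\delta)=\tfrac{1+\delta}{2}\log(1+\delta)+\tfrac{1-\delta}{2}\log(1-\delta),\qquad|\delta|\le1 .
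\]
We use the standard facts $h(\delta)\ge\delta^2/2$ and $\delta x\le h(\delta)+\log\cosh x$. For $a,b\ge0$ define
\begin{equation}\label{eq:js}
\JS(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}
=\sup_{|\eta|<1}\bigl\{b\log(1+\eta)+a\log(1-\eta)\bigr\},
\end{equation}
with $\JS(0,0)=0$. Equivalently, $\JS(a,b)=(a+b)\,h\bigl(\frac{b-a}{a+b}\bigr)$.

\subsection{The supersample and the sub-Gaussian bound}

Let $\tZ=(\tZ_{i,j})_{i\in[n],j\in\{0,1\}}$ consist of $2n$ i.i.d.\ examples from $\cD$. Let $U$ be independent of $\tZ$ with the uniform law $Q$ on $\{0,1\}^n$. Write $\bar u_i=1-u_i$ and $\tZ_u=(\tZ_{i,u_i})_i$. The training sample is $S=\tZ_U=(Z_i)_i$ and the validation sample is $S'=\tZ_{\bar U}=(Z_i')_i$. A learner produces $f_W$ from $S$ and independent randomness, so $S'\sim\cD^n$ is independent of $(S,W)$. Let $F$ be the table of predictions of $f_W$ on all $2n$ inputs, and set
\[
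G=(F,\tZ),\qquad \If=I(F;U\mid\tZ)=I(G;U).
\]

An objective $\Phi_n(f;s)$ is a measurable function of the batch $s$ and the predictions of $f$ on it. This includes the form $\operatorname{Opt}_{\pi\in\Pi}\psi_\pi\bigl(\frac1n\sum_i\rho_\pi(f(x_i),z_i)\bigr)$ of~\cite{FF}, where $\operatorname{Opt}\in\{\sup,\inf\}$. We abbreviate the score as $\rho_\pi(z)$. Put
\[
H(u)=\Phi_n(f_W;\tZ_u),\qquad \Delta=H(\bar U)-H(U),\qquad a=\E H(U),\qquad b=\E H(\bar U).
\]
The function $H$ is determined by $G$, and each $H(u)$ is assumed integrable. The symbol $\E_V$ averages over a fresh $V\sim Q$ with $G$ fixed.

Theorem~1 of~\cite{FF} assumes that $\E_Ve^{\lambda(H(V)-H(\bar V))}\le e^{\lambda^2L_\Gamma^2/2}$ for every $\lambda$, predictor and supersample. It concludes that
\begin{equation}\label{eq:FF}
|\E\Delta|\le L_\Gamma\sqrt{2\If},\qquad \E|\Delta|\le L_\Gamma\sqrt{2(\If+\log2)} .
\end{equation}

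\subsection{Running examples}

\paragraph{Multicalibration (MC).} For binary labels and predictions in $[0,1]$, the objective is
\[
\sup_{g,\chi}\Bigl|\frac1n\sum_ig(x_i)\chi(f(x_i))(y_i-f(x_i))\Bigr|,
\]
where $g$ ranges over a class of $[0,1]$-valued groups and $\chi$ over a class of $[-1,1]$-valued tests.

\paragraph{CVaR and DRO.} Let $r_i\in[0,1]$ be the loss on the $i$th example. These objectives maximize $\frac1n\sum_iq_ir_i$ over $q\ge0$ with $\frac1n\sum_iq_i=1$, under one further constraint.
\begin{itemize}
\item CVaR at level $\alpha\in(0,1)$ requires $q_i\le1/\bar\alpha$, where $\bar\alpha=1-\alpha$.
\item Cressie--Read (CR) DRO of order $c>1$ and radius $\epsilon>0$ requires $\frac1n\sum_iq_i^c\le\kappa^c:=1+c(c-1)\epsilon$. We write $c^*=c/(c-1)$.
\item KL-DRO requires $\frac1n\sum_iq_i\log q_i\le\epsilon$.
\end{itemize}
With $k=\bar\alpha n$, filling the weights in decreasing order of loss shows that empirical CVaR equals
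\begin{equation}\label{eq:layer}
\int_0^1\min\bigl\{1,\#\{i:r_i>\tau\}/k\bigr\}\,d\tau .
\end{equation}

\section{Main Results}\label{sec:main}

Section~\ref{sec:general} gives the general bound. Sections~\ref{sec:fast}--\ref{sec:convex} treat three classes of objectives, Section~\ref{sec:sharp} gives lower bounds, and Section~\ref{sec:pop} passes to population values. Proofs are in Appendix~\ref{app}.

\subsection{A bound in terms of the selected optimizers}\label{sec:general}

A \emph{certificate} is a map $w:\{0,1\}^n\to[0,\infty)^n$, determined measurably by $G$, such that
\begin{equation}\label{eq:cert}
H(u)-H(v)\le\sum_{i:\,u_i\ne v_i}w_i(u)\qquad\text{for all }u,v .
\end{equation}
One always exists, for instance $w_i=\max H-\min H$. Useful certificates come from the inner optimization. If $H(u)=\max_\pi\frac1n\sum_i\rho_\pi(\tZ_{i,u_i})$ is attained at $\hat\pi=\hat\pi(u)$, we may take
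\[
w_i(u)=\tfrac1n\bigl(\rho_{\hat\pi}(\tZ_{i,u_i})-\rho_{\hat\pi}(\tZ_{i,\bar u_i})\bigr)_+ .
\]
For an infimum, apply this to $-H$.

For $\lambda>0$, call a nonnegative function $K(u)$, determined by $G$, a \emph{$\lambda$-compensator} if almost surely
\[
\E_V\exp\{\lambda(H(V)-H(\bar V))-K(V)\}\le1 .
\]
Finally, let $\varphi(x)=x-\log(2-e^{-x})$ for $x\ge0$. Since $\varphi'(x)=2(1-e^{-x})/(2-e^{-x})$, this function is convex and $0\le\varphi(x)\le\min\{x,x^2\}$.

\begin{theorem}[Validation--training bound]\label{thm:main}
Let $\lambda>0$.
\begin{enumerate}
\item[(i)] For every objective and every certificate $w$, the following is a $\lambda$-compensator:
\begin{equation}\label{eq:K}
K(u)=\frac12\sum_i\varphi(\lambda w_i(u))+\E_V\sum_i\log\cosh(\lambda w_i(V)).
\end{equation}
\item[(ii)] Let $K$ be any $\lambda$-compensator. Let $p_t$ be the conditional probability of $u_t=1$ given $u_{<t}=U_{<t}$ under the law proportional to $\exp\{\lambda(H(\bar u)-H(u))-K(\bar u)\}$. Then
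\[
\lambda\E\Delta\le\E K(\bar U)+\sum_{t=1}^nI(p_t;U_t)\le\E K(\bar U)+\If .
\]
Moreover, $-\lambda\E\Delta\le\E K(U)+\If$ and $\lambda\E|\Delta|\le\E\max\{K(U),K(\bar U)\}+\If+\log2$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.} Part (ii) is a change of measure. Taking $K=\lambda^2L_\Gamma^2/2$ and optimizing $\lambda$ recovers~\eqref{eq:FF}. Its intermediate bound uses one real statistic per selector, and these information terms always sum to at most $\If$. No such ordering is established for the single-index terms in~\cite[Theorem~2]{FF}. Part (i) is the source of the improved rates. It charges small certificate entries quadratically and large ones linearly, and only on average over the selected optimizers.

\subsection{Self-bounding certificate and the exact fast rate}\label{sec:fast}

\begin{assumption}[Self-bounding certificate]\label{ass:sb}
There is a constant $\beta>0$ such that, for every value of $G$, some $w\ge0$ satisfying~\eqref{eq:cert} has $w_i(u)\le\beta$ and $\sum_iw_i(u)\le H(u)$ for all $i,u$.
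\end{assumption}

\begin{lemma}[Suprema of nonnegative scores]\label{lem:examples}
Assumption~\ref{ass:sb} holds for CVaR with $\beta=1/(\bar\alpha n)$. It also holds for $\sup_{\pi\in\Pi}\psi_\pi(\frac1n\sum_i\rho_\pi(z_i))$, with $\Pi$ arbitrary, if each $\rho_\pi$ takes values in $[0,1]$ and each $\psi_\pi$ is nonnegative, nondecreasing and concave with $\psi_\pi(1/n)-\psi_\pi(0)\le\beta$.
\end{lemma}

\begin{theorem}[Exact fast rate]\label{thm:fast}
Under Assumption~\ref{ass:sb}, for every $\eta\in(-1,1)$,
\begin{equation}\label{eq:exp}
\E_V\bigl[(1+\eta)^{H(V)/\beta}(1-\eta)^{H(\bar V)/\beta}\bigr]\le1 .
\end{equation}
Consequently,
\begin{equation}\label{eq:fast}
\JS(a,b)\le\beta\If .
\end{equation}
In particular, $|\E\Delta|\le2\sqrt{a\beta\If}+2\beta\If$, and $a=0$ implies $b\le\beta\If/\log2$. The former bound also holds for $\E|\Delta|$ with $\If+\log2$ in place of $\If$.
\end{theorem}

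For example, a supremum of averages of $[0,1]$-valued scores with zero training value has expected validation value at most $\If/(n\log2)$. This equals the interpolation bound for a single loss~\cite{SZ,HD}, although the witness is optimized again on the validation sample over a class of any size.

Nonnegativity of the scores matters. The objective $(\frac1n\sum_ir_i-\frac12)_+$ is nonnegative, stable, and a maximum of two signed averages. Appendix~\ref{app:sharp} shows that it obeys no fast rate of this kind.

\subsection{Stability certificate with the optimal constant}\label{sec:stable}

\begin{assumption}[Stability, as in~\cite{FF}]\label{ass:stab}
For every $f$, replacing one example in $s$ changes $\Phi_n(f;s)$ by at most $\beta$.
\end{assumption}

For $J\subseteq[n]$, let $S^J$ be the batch with $Z_i$ in the positions $i\in J$ and $Z_i'$ elsewhere. Let $S^{J,t\leftarrow z}$ be this batch with entry $t$ replaced by $z$. Define
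\[
\sigma^2=\sum_{t=1}^n\max_{J\subseteq[n]}\E\Bigl[\Var_{Z\sim\cD}\Phi_n(f_W;S^{J,t\leftarrow Z})\Bigr],
\]
where the variance is over a fresh example $Z$ only. Assumption~\ref{ass:stab} implies $\sigma^2\le n\beta^2/4$.

\begin{theorem}[Bernstein bound]\label{thm:stable}
Under Assumption~\ref{ass:stab},
\[
|\E\Delta|\le2\sigma\sqrt{\If}+\beta\bigl(4\If+\sqrt{2\If}\bigr)
\le\beta\sqrt{n\If}\,\Bigl(1+4\sqrt{\If/n}+\sqrt{2/n}\Bigr).
\]
\end{theorem}

The corresponding bound in~\cite[Lemma~1]{FF} is $\beta\sqrt{2n\If}$. Even the variance-free form above is smaller once $n\ge200$ and $0<\If\le n/200$. This gain cannot come from a better value of $L_\Gamma$, because $L_\Gamma=\beta\sqrt n$ is already exact for the $0$--$1$ loss.

\begin{corollary}[Pointwise losses, MC and CVaR]\label{cor:const}
Let $n\to\infty$ with $\If=o(n)$. Then $|\E\Delta|\le(C+o(1))\sqrt{\If/n}$, where $C=1$ for the average of a $[0,1]$-valued loss and $C=2$ for MC. For CVaR at a fixed level,
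\[
C=C_\alpha:=\begin{cases}1/\bar\alpha,&\alpha\le1/2,\\[2pt]2\sqrt{\alpha/\bar\alpha},&\alpha\ge1/2.\end{cases}
\]
\end{corollary}

\subsection{Convex Lipschitz certificate and DRO}\label{sec:convex}

\begin{corollary}[Convex objectives]\label{cor:convex}
Suppose $\Phi_n(f;s)=\psi(r)$, where $r_i\in[0,1]$ depends only on the $i$th example and its prediction, and $\psi$ is convex and $L$-Lipschitz in the Euclidean norm. Then one may take $L_\Gamma=\sqrt2L$. Hence $|\E\Delta|\le2L\sqrt{\If}$ and $\E|\Delta|\le2L\sqrt{\If+\log2}$.
\end{corollary}

Lemma~2 of~\cite{FF} gives $L_\Gamma=2L$. For DRO, the shape of~\eqref{eq:K} also improves the exponent.

\begin{corollary}[DRO]\label{cor:dro}
For CR DRO,
\[
|\E\Delta|\le\tfrac52\,\kappa\,(\If/n)^{1/c^*}\quad(1<c\le2),
\qquad
\bigl|b^{c^*/2}-a^{c^*/2}\bigr|\le2\sqrt{\kappa^{c^*}\If/n}\quad(c\ge2).
\]
For KL-DRO and every $M>1$, we have $|\E\Delta|\le\epsilon/\log M+2\sqrt{M\If/n}$.
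\end{corollary}

For $c<2$, the bound $2\kappa n^{-1/c^*}\sqrt{2\If}$ of~\cite{FF} vanishes only if $\If=o(n^{2/c^*})$. At $c=1.25$, one of the values in their experiments, this requires $\If=o(n^{0.4})$. Corollary~\ref{cor:dro} needs only $\If=o(n)$.

\subsection{Matching lower bounds}\label{sec:sharp}

Let $\Gap_n(B)$ be the supremum of $|\E\Delta|$ over data distributions and learners with $\If\le B$, and over $[0,1]$-valued losses or, for MC, witness classes. Let $\Gap_n^0(B)$ be the same supremum subject to $a=0$. The learners see only their training sample.

\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] For all $a_0,b_0\ge0$ and $\beta>0$, some sequence of problems satisfying Assumption~\ref{ass:sb} has $(a,b,\beta\If)\to(a_0,b_0,\JS(a_0,b_0))$. For $a_0,b_0\le1$, the same limit is attained by CVaR with $\beta=1/(\bar\alpha n)$, as $\bar\alpha\to0$ and $\bar\alpha n\to\infty$.
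\item[(ii)] Fix $\alpha,c,\epsilon$, and let $B=B_n\to\infty$ with $B=o(n)$. Then the worst-case gaps are those in the last column of Table~\ref{tab}.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering\small
\caption{Worst-case gap at information budget $1\ll B\ll n$. Rows marked $a=0$ give $\Gap^0_n(B)$ and the others give $\Gap_n(B)$. Implicit constants depend on $c$ and $\epsilon$.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Objective & Upper bound in~\cite{FF} & Worst-case gap\\
\midrule
Pointwise loss & $\sqrt{2B/n}$ & $(1+o(1))\sqrt{B/n}$\\
MC & $2\sqrt{2B/n}$ & $(2+o(1))\sqrt{B/n}$\\
CVaR & $\min\{\bar\alpha^{-1},2\bar\alpha^{-1/2}\}\sqrt{2B/n}$ & $(C_\alpha+o(1))\sqrt{B/n}$\\
CVaR, $a=0$ & same & $(1+o(1))B/(\bar\alpha n\log2)$\\
CR DRO & $O(n^{-1/(c^*\vee2)}\sqrt B)$ & $\Theta((B/n)^{1/(c^*\vee2)})$\\
CR DRO, $a=0$ & same & $\Theta((B/n)^{1/c^*})$\\
KL-DRO & none & $(\epsilon+o(1))/\log(n/B)$\\
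\bottomrule
\end{tabular}
\end{table}

CVaR satisfies Corollary~\ref{cor:convex} with $L=(\bar\alpha n)^{-1/2}$, and $C_\alpha\sqrt{B/n}=2\sqrt\alpha\,L\sqrt B$ for $\alpha\ge1/2$. Letting $\alpha\to1$ shows that the constant in $|\E\Delta|\le2L\sqrt{\If}$ is optimal. It also shows that the constant in the first bound of~\eqref{eq:FF} cannot be lowered for general objectives. This is why our improvements use parameters other than $L_\Gamma$.

\subsection{Population--training bounds}\label{sec:pop}

Write $\Phi(f;\cD)$ for the objective with empirical averages replaced by expectations.

\begin{corollary}[Population values]\label{cor:pop}
For a supremum of averages of $[0,1]$-valued scores,
\[
\E\Phi(f_W;\cD)\le a+2\sqrt{a\If/n}+2\If/n .
\]
For CVaR with $k=\bar\alpha n\ge1$,
\[
\Bigl(1-\frac1{2\sqrt k}\Bigr)\E\Phi(f_W;\cD)\le a+2\sqrt{\frac{a\If}{k}}+\frac{2\If}{k},
\qquad
|\E\Phi(f_W;\cD)-a|\le\frac{2\sqrt{\If}+1/2}{\sqrt k}.
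\]
\end{corollary}

The expected CVaR gap therefore vanishes when $1+\If=o(\bar\alpha n)$. The population bound in~\cite{FF}, which controls the expected absolute gap, also requires $\bar\alpha^2n\to\infty$.

\section{Related Work}

The closest work is~\cite{FF}. From it we take the setting, the stability and convexity assumptions, the use of the symmetry $u\mapsto\bar u$, and the idea of telescoping over mixed batches. CMI was introduced by Steinke and Zakynthinou~\cite{SZ}, and fCMI by Harutyunyan et al.~\cite{HRVG}. For pointwise losses, fast rates and single-index bounds appear in~\cite{SZ,HD,WM23}, logarithmic test functions and second-moment bounds in~\cite{WM24}, and Jensen--Shannon bounds in~\cite{Dong,Lu}. The exactness results in the last two papers concern information in binary loss variables for a given learner, whereas ours concern the worst case at a given fCMI. A sequential form of CMI is developed in~\cite{FF2}. We have not found the leading constant $1$ of Corollary~\ref{cor:const} in this literature.

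Theorem~\ref{thm:main}(i) rests on Marton's coupling~\cite{Marton}. Sharp weak transport inequalities, including those for Bernoulli measures, are due to Samson~\cite{Sam03,Sam07} and Gozlan et al.~\cite[Section~7]{GRST}. Lemma~\ref{lem:coupling} below is a dual inequality of that type. We prove it in the form we need and claim no novelty for the method. The concentration inequality of Boucheron, Lugosi and Massart for self-bounding functions~\cite{BLM} could replace it in Theorem~\ref{thm:fast}, at the price of $2\beta$ in place of $\beta$. The quantity $\sigma^2$ is analogous to the sum of conditional variances in McDiarmid's Bernstein inequality~\cite{McD}.

Mhammedi et al.~\cite{MGW} prove a PAC-Bayes bound for CVaR that improves when the empirical CVaR is small. It uses a posterior--prior divergence and holds with high probability. Duchi and Namkoong~\cite{DN} identify the exponent of $n$ for CR DRO. Aigner-Horev et al.~\cite{ARW} obtain the realizable rate $(d/n)^{1/c^*}$ and, up to logarithms, the agnostic rate $(d/n)^{1/(c^*\vee2)}$ for the $0$--$1$ loss and VC dimension $d$. Corollary~\ref{cor:dro} gives these exponents for the validation--training gap of any learner and any bounded loss, with $\If$ in place of $d$.

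\section{Conclusion and Limitations}

For suprema of nonnegative scores, the inner optimization does not prevent fast rates, and~\eqref{eq:fast} is the exact relation between training value, validation value and $\beta\If$. For stable objectives, independence of the validation points yields the optimal leading constant.

Inequality~\eqref{eq:fast} is optimal among bounds in which $n$ enters only through $\beta$. We do not determine the attainable region for each fixed $n$, or the leading constant for CR DRO. Our sharpness statements concern $|\E\Delta|$ and not $\E|\Delta|$. As in~\cite{FF}, the generalization bounds are in expectation and use training and validation samples of equal size.

\appendix
\section{Proofs for Section~\ref{sec:main}}\label{app}

\subsection{Proofs for Section~\ref{sec:general}: the general bound}

Since the selectors are independent, the chain rule gives
\begin{equation}\label{eq:chain}
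\If=\sum_{t=1}^nI(G,U_{<t};U_t).
\end{equation}

\begin{lemma}[Change of measure]\label{lem:com}
Let $T(u)$ be a real function determined by $G$ with $\E_Ve^{T(V)}\le1$. Let $Q^T$ be the law proportional to $e^T$, and let $p_t=Q^T(u_t=1\mid u_{<t}=U_{<t})$. Then $\E T(U)\le\sum_tI(p_t;U_t)\le\If$. Also $\E T(\bar U)\le\If$.
\end{lemma}

\begin{proof}
We have
\[
T(U)\le\log\bigl(2^nQ^T(U)\bigr)=\sum_t\log\bigl(2p_t^{U_t}(1-p_t)^{1-U_t}\bigr).
\]
Cross-entropy is at least conditional entropy, so the $t$th summand has expectation at most $I(p_t;U_t)$. As $p_t$ is a function of $(G,U_{<t})$, data processing and~\eqref{eq:chain} bound the sum by $\If$. For the last claim, apply this to $u\mapsto T(\bar u)$.
\end{proof}

\begin{lemma}[One-sided exponential inequalities]\label{lem:coupling}
Fix $H$ and $w$ satisfying~\eqref{eq:cert}, and let $m=\E_VH(V)$. For $\lambda>0$,
\begin{align}
\E_V\exp\Bigl\{2\lambda(H(V)-m)-\sum_i\varphi(\lambda w_i(V))\Bigr\}&\le1,\label{eq:plus}\\
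\log\E_V\exp\{2\lambda(m-H(V))\}&\le2\,\E_V\sum_i\log\cosh(\lambda w_i(V)).\label{eq:minus}
\end{align}
\end{lemma}

\begin{proof}
Let $X$ have an arbitrary law $P$ on $\{0,1\}^n$. Given $X_{<i}$, let $\xi_i$ be a most likely value of $X_i$, and write its probability as $(1+\delta_i)/2$ with $\delta_i\in[0,1]$. The chain rule gives $D(P\|Q)=\sum_i\E h(\delta_i)$.

We use Marton's coupling. Given $X$, independently for each $i$, set $V_i=1-X_i$ with probability $\one\{X_i=\xi_i\}\delta_i/(1+\delta_i)$, and $V_i=X_i$ otherwise. Let $\mathcal F_i$ be generated by $(X_{\le i},V_{\le i})$. Then
\[
\Pr(V_i=\xi_i\mid\mathcal F_{i-1})=\frac{1+\delta_i}2\cdot\frac1{1+\delta_i}=\frac12 .
\]
Thus $V\sim Q$, and $V_{>i}$ is independent of $\mathcal F_i$.

For~\eqref{eq:plus}, the definition of $\varphi$ gives $e^{x-\varphi(x)}+e^{-x}=2$, that is, $\log\cosh(x-\varphi(x)/2)=\varphi(x)/2$. Hence $\delta(x-\varphi(x)/2)\le h(\delta)+\varphi(x)/2$, which rearranges to
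\[
\frac{2x\delta}{1+\delta}\le\varphi(x)+\frac{2h(\delta)}{1+\delta}.
\]
Apply~\eqref{eq:cert} with $(u,v)=(X,V)$ and condition on $X$. Using $\varphi\ge0$ and $\Pr(X_i=\xi_i\mid X_{<i})=(1+\delta_i)/2$, we get
\[
2\lambda(\E H(X)-m)\le\sum_i\E\Bigl[\one\{X_i=\xi_i\}\frac{2\lambda w_i(X)\delta_i}{1+\delta_i}\Bigr]
\le\E\sum_i\varphi(\lambda w_i(X))+D(P\|Q).
\]

For~\eqref{eq:minus}, the event $X_i\ne V_i$ has conditional probability $\delta_i/2$ given $\mathcal F_{i-1}$, and it forces $V_i\ne\xi_i$. Since $V_{>i}$ is independent of $\mathcal F_i$,
\[
\Pr(X_i\ne V_i\mid\mathcal F_{i-1},V)=\delta_i\one\{V_i\ne\xi_i\}.
\]
Apply~\eqref{eq:cert} with $(u,v)=(V,X)$, and then $\delta x\le h(\delta)+\log\cosh x$. This gives
\[
2\lambda(m-\E H(X))\le2\sum_i\E\bigl[\one\{V_i\ne\xi_i\}\delta_i\lambda w_i(V)\bigr]
\le D(P\|Q)+2\,\E\sum_i\log\cosh(\lambda w_i(V)).
\]
Both claims now follow from the formula $\log\E_Qe^g=\sup_P\{\E_Pg-D(P\|Q)\}$.
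\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $K$ as in~\eqref{eq:K}, the quantity $\lambda(H(V)-H(\bar V))-K(V)$ is the average of
\[
2\lambda(H(V)-m)-\sum_i\varphi(\lambda w_i(V))
\quad\text{and}\quad
2\lambda(m-H(\bar V))-2\,\E_V\sum_i\log\cosh(\lambda w_i(V)).
\]
Each has exponential moment at most one, by Lemma~\ref{lem:coupling} and $\bar V\sim Q$. Cauchy--Schwarz proves (i).

For (ii), let $T(u)=\lambda(H(\bar u)-H(u))-K(\bar u)$. Lemma~\ref{lem:com} gives both signed bounds. Applying it to $\max\{T(u),T(\bar u)\}-\log2$ gives the absolute bound.
\end{proof}

\subsection{Proofs for Section~\ref{sec:fast}: the fast rate}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
For CVaR and DRO, let $q$ be optimal for the losses $r$ of the batch $\tZ_u$, and put
\begin{equation}\label{eq:wq}
w_i(u)=q_ir_i/n .
\end{equation}
The same $q$ is feasible for $\tZ_v$ and losses are nonnegative, so~\eqref{eq:cert} holds. Also $\sum_iw_i(u)=H(u)$, and for CVaR $w_i(u)\le1/(\bar\alpha n)$.

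For the second class, let $\pi$ be optimal at $u$, with scores $\rho_i$ and mean $x$. Put
\[
w_i(u)=\frac{\rho_i}{nx}\bigl(\psi_\pi(x)-\psi_\pi(0)\bigr),
\]
or $w_i(u)=0$ if $x=0$. These sum to at most $H(u)$. Since $\rho_i/n\le x$, concavity gives $w_i(u)\le\psi_\pi(\rho_i/n)-\psi_\pi(0)\le\beta$. With $y=\sum_{i:u_i\ne v_i}\rho_i/n$, monotonicity and concavity give
\[
H(v)\ge\psi_\pi(x-y)\ge\psi_\pi(x)-\sum_{i:\,u_i\ne v_i}w_i(u).
\]
If the supremum is not attained, take a subsequential limit in $[0,\beta]^n$ along a maximizing sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Rescale so that $\beta=1$, fix $G$, and let $m=\E_VH(V)$. We first show that
\begin{equation}\label{eq:binom}
\E_Vz^{H(V)}\le\Bigl(\frac{1+z}2\Bigr)^{2m}\qquad\text{for all }z>0 .
\end{equation}
Both $\varphi$ and $\log\cosh$ are nonnegative, convex and zero at the origin. Assumption~\ref{ass:sb} therefore gives
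\[
\sum_i\varphi(\lambda w_i)\le H\varphi(\lambda),\qquad\sum_i\log\cosh(\lambda w_i)\le H\log\cosh\lambda .
\]
For $z>1$, choose $e^\lambda=(1+z)/2$. Then $2\lambda-\varphi(\lambda)=\log z$, and~\eqref{eq:plus} gives~\eqref{eq:binom}. For $z<1$, choose $e^{-2\lambda}=z$. Then~\eqref{eq:minus} gives $\E_Vz^{H(V)}\le(e^{-\lambda}\cosh\lambda)^{2m}$, which is again~\eqref{eq:binom}.

By symmetry it suffices to prove~\eqref{eq:exp} for $\eta\in(0,1)$. Put $z=(1+\eta)/(1-\eta)$ and choose $\theta\in(0,1)$ with $z^\theta=1+\eta$, so that $z^{-(1-\theta)}=1-\eta$. By H\"older's inequality and~\eqref{eq:binom}, the left side of~\eqref{eq:exp} is at most
\[
\bigl(\E_Vz^{H(V)}\bigr)^\theta\bigl(\E_Vz^{-H(\bar V)}\bigr)^{1-\theta}
\le\Bigl(\frac{1+z}2\,z^{-(1-\theta)}\Bigr)^{2m}=1 .
\]

Lemma~\ref{lem:com} now gives $b\log(1+\eta)+a\log(1-\eta)\le\If$ for every $\eta$, and~\eqref{eq:js} gives~\eqref{eq:fast}. With $d=|b-a|$, the bound $h(\delta)\ge\delta^2/2$ yields $d^2\le2\If(2a+d)$. Hence $d\le2\sqrt{a\If}+2\If$. The case $a=0$ follows from $\JS(0,b)=b\log2$.

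Finally, replace $H(V)$ and $H(\bar V)$ in~\eqref{eq:exp} by their maximum and minimum. The expectation is then at most $2$, by adding~\eqref{eq:exp} for $\eta$ and $-\eta$. The same argument applies with $\If+\log2$ to the expected minimum and maximum of $H(U),H(\bar U)$. These differ by $\E|\Delta|$, and the former is at most $a$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:stable}: stability}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Write $\Phi(s)=\Phi_n(f_W;s)$ and $\varepsilon_t=2U_t-1$. Let $\mathcal G_t$ be generated by $(G,U_{<t})$, and put $\delta_t=\E[\varepsilon_t\mid\mathcal G_t]$. By~\eqref{eq:chain}, $\sum_t\E\delta_t^2\le2\sum_t\E h(\delta_t)=2\If$. So for bounded $\mathcal G_t$-measurable variables $e_t$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\Bigl|\sum_t\E[\varepsilon_te_t]\Bigr|\le\Bigl(2\If\sum_t\E e_t^2\Bigr)^{1/2}.
\end{equation}

\emph{Step 1: set one validation point aside.} We have $\Phi(S')-\Phi(S^{\{1\}})=\varepsilon_1d_1$, where $|d_1|\le\beta$ and $d_1$ is determined by $(G,U_{>1})$. Using~\eqref{eq:cs} with the selectors in reverse order,
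\begin{equation}\label{eq:first}
\bigl|\E[\Phi(S')-\Phi(S^{\{1\}})]\bigr|\le\beta\sqrt{2\If}.
\end{equation}

\emph{Step 2: write the remaining gap as a sum over rows.} Let $M_t$ and $M_t'$ be the averages of $\Phi(S^{[t]\cup J})$ and $\Phi(S^{\{1\}\cup J})$ over all $J\subseteq\{t+1,\dots,n\}$. Then $M_1=M_1'$, $M_n=\Phi(S)$ and $M_n'=\Phi(S^{\{1\}})$. For $t\ge2$, let $g_t(z)$ and $g_t'(z)$ be the same averages with entry $t$ replaced by $z$. We have
\[
M_t-M_{t-1}=\tfrac12\{g_t(Z_t)-g_t(Z_t')\},\qquad M'_t-M'_{t-1}=\tfrac12\{g'_t(Z'_t)-g'_t(Z_t)\}.
\]
Put $\ell_t=(g_t+g_t')/2$, and set $A_t=\ell_t(Z_t)$, $A_t'=\ell_t(Z_t')$ and $A_t''=\ell_t(Z_1')$. Then $A_t'-A_t=\varepsilon_td_t$ with $d_t=\ell_t(\tZ_{t,0})-\ell_t(\tZ_{t,1})$, and
\begin{equation}\label{eq:tele}
\Phi(S^{\{1\}})-\Phi(S)=\sum_{t\ge2}\varepsilon_td_t .
\end{equation}
The average over $J$ is symmetric in the two entries of each later row, so it does not depend on $U_{>t}$. Therefore $d_t$, $A_t+A_t'$ and $A_t''$ are $\mathcal G_t$-measurable. By stability, any two values of $\ell_t$ differ by at most $\beta$.

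\emph{Step 3: bound $v=\sum_{t\ge2}\E d_t^2$.} The function $\ell_t$ and the value $A_t$ are determined by $W$, $S$ and $(Z_j')_{j\ne1,t}$. Given these variables, $Z_1'$ and $Z_t'$ are i.i.d.\ with law $\cD$. Hence
\begin{align*}
\E d_t^2=\E(A_t-A_t'')^2
&=\E(A_t'-A_t'')^2+\E[(A_t-A_t')(A_t+A_t'-2A_t'')]\\
&=2\,\E\Var_{Z\sim\cD}\ell_t(Z)-\E[\varepsilon_te_t],
\end{align*}
where $e_t=d_t(A_t+A_t'-2A_t'')$ is $\mathcal G_t$-measurable and $|e_t|\le2\beta|d_t|$. The function $\ell_t$ is an average, with deterministic weights, of functions $z\mapsto\Phi(S^{J,t\leftarrow z})$. Convexity of the variance gives $\sum_{t\ge2}\E\Var\ell_t(Z)\le\sigma^2$. Thus~\eqref{eq:cs} yields $v\le2\sigma^2+2\beta\sqrt{2\If v}$, and so
\[
\sqrt v\le\sqrt2\,\sigma+2\beta\sqrt{2\If}.
\]
By~\eqref{eq:cs} again, the expectation of~\eqref{eq:tele} is at most $\sqrt{2\If v}\le2\sigma\sqrt{\If}+4\beta\If$ in absolute value. Adding~\eqref{eq:first} proves the first inequality. The second uses $\sigma^2\le n\beta^2/4$.
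\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
Pointwise losses are stable with $\beta=1/n$, and MC with $\beta=2/n$. These cases follow directly from Theorem~\ref{thm:stable}. By~\eqref{eq:layer}, CVaR is stable with $\beta=1/k$, and it remains to bound $\sigma^2$.

Let $d_J$ be the Kolmogorov distance between the loss distributions of $f_W$ on $S^J$ and under $\cD$. The Dvoretzky--Kiefer--Wolfowitz inequality $\Pr(d_\emptyset>x)\le2e^{-2nx^2}$~\cite{Massart} gives $\E d_\emptyset\le\sqrt{\pi/(2n)}$. Let $Y(U)$ be $n$ times the Kolmogorov distance between the losses on $S^J$ and on $S'$. For fixed $G$, it is a maximum of at most $4n$ sums of the signs $\varepsilon_i$ with coefficients in $[-1,1]$. Thus $\E_Ve^{\lambda Y(V)}\le4ne^{n\lambda^2/2}$. Lemma~\ref{lem:com}, optimized over $\lambda$, gives for every $J$
\[
\E d_J\le\sqrt{\pi/(2n)}+\sqrt{2(\If+\log(4n))/n}=o(1).
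\]

By~\eqref{eq:layer}, raising the $t$th loss from $0$ to $r$ increases CVaR by an amount in $[0,1/k]$. The increase is zero if at least $k$ of the other losses are at least $r$. A nonzero increase therefore implies that the population probability of a loss at least $r$ is at most $\gamma=\bar\alpha+1/n+d_J$. The loss of a fresh example has this property with probability at most $\gamma$.

A $[0,1]$-valued variable with mean $\mu$ has variance at most $\mu(1-\mu)$. So the variance of the increase is at most
\[
k^{-2}\max_{0\le\mu\le\gamma}\mu(1-\mu)\le k^{-2}\{\theta(1-\theta)+1/n+d_J\},\qquad\theta=\min\{\bar\alpha,1/2\}.
\]
Hence $\sigma^2\le(\theta(1-\theta)+o(1))/(\bar\alpha^2n)$. Since $C_\alpha=2\sqrt{\theta(1-\theta)}/\bar\alpha$, Theorem~\ref{thm:stable} gives the claim. All error terms depend only on $n$, $\If$ and $\alpha$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:convex}: convexity and DRO}

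\begin{proof}[Proof of Corollary~\ref{cor:convex}]
The function $x\mapsto\inf_{r\in[0,1]^n}\{\psi(r)+L\|x-r\|_2\}$ is a convex $L$-Lipschitz extension of $\psi$ to $\mathbb R^n$. Take a subgradient at the score vector of $\tZ_u$, and let $w(u)$ consist of the absolute values of its coordinates. Then~\eqref{eq:cert} holds and $\|w(u)\|_2\le L$. Since $\varphi(x)\le x^2$ and $\log\cosh x\le x^2/2$, the function~\eqref{eq:K} is at most $\lambda^2L^2$. This constant is therefore a $\lambda$-compensator. Negative $\lambda$ follow by symmetry, and Theorem~\ref{thm:main}(ii) gives the bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dro}]
Write $p=c^*$. The certificate~\eqref{eq:wq} satisfies $\sum_iw_i=H$ and $\sum_iw_i^c\le(\kappa n^{-1/p})^c$.

Let $c\le2$. Both $\varphi(x)$ and $\log\cosh x$ are at most $\min\{x,x^2\}\le x^c$. Theorem~\ref{thm:main} gives
\[
\lambda|\E\Delta|\le\If+\tfrac32(\lambda\kappa n^{-1/p})^c .
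\]
Choose $\lambda\kappa n^{-1/p}=\If^{1/c}$, or let $\lambda\to0$ if $\If=0$.

Let $c\ge2$, so that $1<p\le2$. H\"older's inequality gives
\[
\sum_iw_i^2\le\Bigl(\sum_iw_i\Bigr)^{2-p}\Bigl(\sum_iw_i^c\Bigr)^{p-1}\le H^{2-p}\kappa^p/n .
\]
Put $\bar m=\E\,\E_VH(V)$ and let $e\in\{a,b\}$. Apply Lemma~\ref{lem:com} to~\eqref{eq:plus} and to~\eqref{eq:minus}, and use concavity of $x^{2-p}$. We obtain
\[
2\lambda(e-\bar m)\le\If+\lambda^2e^{2-p}\kappa^p/n,\qquad
2\lambda(\bar m-e)\le\If+\lambda^2\bar m^{2-p}\kappa^p/n .
\]
Optimizing gives $|e-\bar m|\le\sqrt{\kappa^p\If/n}\,\max\{e,\bar m\}^{1-p/2}$. For $0\le y<x$ we have $x^{p/2}-y^{p/2}\le(x-y)x^{p/2-1}$. Hence $|e^{p/2}-\bar m^{p/2}|\le\sqrt{\kappa^p\If/n}$. Add the two cases $e=a$ and $e=b$.

For KL-DRO, replace $q_i$ by $\min\{q_i,M\}$ in the objective and keep the feasible set. Convexity gives $q\log q-q+1\ge(q-M)_+\log M$, so the value decreases by an amount in $[0,\epsilon/\log M]$. The new objective is convex and $\sqrt{M/n}$-Lipschitz, since $\sum_i\min\{q_i,M\}^2\le Mn$. Apply Corollary~\ref{cor:convex}.
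\end{proof}

\subsection{Proofs for Section~\ref{sec:sharp}: lower bounds}\label{app:sharp}

Let the input be uniform on $[N]$ and the label constant. For $x,y\in[0,1]$, the learner $\mathcal A(x,y)$ assigns an independent bit to each element of $[N]$. The bit is $\mathrm{Bernoulli}(x)$ on training inputs and $\mathrm{Bernoulli}(y)$ elsewhere. The prediction encodes this bit, and except for MC the loss equals the bit. Each objective below has the form $R(s)$, where $s$ is the fraction of ones in the batch.

\begin{lemma}[The two-parameter learner]\label{lem:learner}
For fixed $n$, as $N\to\infty$,
\[
a\to\E R(\mathrm{Bin}(n,x)/n),\qquad b\to\E R(\mathrm{Bin}(n,y)/n),\qquad\If\to n\,\JS\bigl(x(1-y),y(1-x)\bigr).
\]
\end{lemma}

\begin{proof}
The $2n$ inputs are distinct with probability tending to one. The complementary event is negligible, since the objective is bounded and the conditional information is at most $n\log2$. Given distinct inputs, the pairs consisting of $U_i$ and the two bits in row $i$ are i.i.d. Equal bits reveal nothing about $U_i$. Unequal bits occur with probability $x(1-y)+y(1-x)$, and the posterior odds are then $x(1-y):y(1-x)$. Thus each row contributes $\JS(x(1-y),y(1-x))$.
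\end{proof}

We always take $N$ so large, depending on $n$, that the errors in these limits are negligible.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Take $\Phi_n=\beta\sum_ir_i$, $x=a_0/(n\beta)$ and $y=b_0/(n\beta)$, and let $n\to\infty$. The claim follows from Lemma~\ref{lem:learner}, because $\JS$ is continuous and homogeneous of degree one. For CVaR, $R(s)=\min\{1,s/\bar\alpha\}$. Take $x=\bar\alpha a_0$ and $y=\bar\alpha b_0$. Chebyshev's inequality gives $(a,b)\to(a_0,b_0)$, and homogeneity gives $\If/(\bar\alpha n)\to\JS(a_0,b_0)$.

(ii) \emph{Upper bounds.} These follow from Theorem~\ref{thm:fast} and Corollaries~\ref{cor:const} and~\ref{cor:dro}. For $c\ge2$, use $|b-a|\le(2/c^*)|b^{c^*/2}-a^{c^*/2}|$ on $[0,1]$. For KL-DRO, take $M=(n/B)/\log^4(n/B)$.

\emph{Square-root lower bounds.} Suppose $R$ is bounded and its difference quotients are at least $\mu>0$ near a fixed $x\in(0,1)$. Fix $\nu\in(0,1)$ and take $y=x+\delta$ with $\delta=2\nu\sqrt{x(1-x)B/n}$. Since $h(t)\sim t^2/2$, Lemma~\ref{lem:learner} gives
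\[
\If\sim\frac{n\delta^2}{4x(1-x)}=\nu^2B ,
\]
so the budget is met for large $n$. Couple the two binomials monotonically. Both fractions lie near $x$ except with probability $e^{-\Omega(n)}$, so $\E\Delta\ge\mu\delta-e^{-\Omega(n)}$. Letting $\nu\to1$,
\[
\Gap_n(B)\ge\bigl(2\mu\sqrt{x(1-x)}-o(1)\bigr)\sqrt{B/n}.
\]
We apply this in four cases.
\begin{itemize}
\item For a pointwise loss, take $x=1/2$ and $\mu=1$.
\item For CVaR, take $\mu=1/\bar\alpha$ and let $x$ increase to $\min\{\bar\alpha,1/2\}$.
\item For MC, let the label be $1$. Encode bit $1$ by the prediction $0$, and bit $0$ by a small $\zeta>0$. Use the single group $g=1$ and one test with $\chi(0)=1$ and $\chi(\zeta)=-1$. Then $R(s)=|(2-\zeta)s-(1-\zeta)|$ has slope $2-\zeta$ near $x=1/2$. Let $\zeta\to0$.
\item For CR DRO, averaging the weights within each loss level shows that
\[
R(s)=\sup\{\rho\in[0,1]:\rho^cs^{1-c}+(1-\rho)^c(1-s)^{1-c}\le\kappa^c\},
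\]
with $R(0)=0$ and $R(1)=1$. The constraint is jointly convex, so $R$ is concave. Also $R(s)\le\kappa s^{1/c^*}$. Choose $s_0>0$ with $R(s_0)\le1/2$. By concavity, $\mu=1/2$ works at any $x\in(0,s_0)$.
\end{itemize}

\emph{Remaining lower bounds.} Take $x=0$ and $y=\nu B/(n\log2)$. Then $a=0$ and $\If\sim\nu B$. For CVaR, $b\sim y/\bar\alpha$, because the validation fraction exceeds $\bar\alpha$ with probability $e^{-\Omega(n)}$. Let $\nu\to1$.

For DRO, spread total probability $\rho\in[s,1]$ uniformly over the ones and the rest uniformly over the zeros. The weights on the zeros are at most one, so
\[
\frac1n\sum_iq_i^c\le\rho^cs^{1-c}+1,\qquad\frac1n\sum_iq_i\log q_i\le\rho\log(1/s).
\]
For small $s$, this gives $R(s)\ge(\kappa^c-1)^{1/c}s^{1/c^*}$ for CR DRO and $R(s)\ge\epsilon/\log(1/s)$ for KL-DRO. Since $ny\to\infty$, the validation fraction lies in $[y/2,2y]$ with probability tending to one. Together with $\Gap_n\ge\Gap_n^0$, this proves the remaining entries.
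\end{proof}

\paragraph{No fast rate for signed scores.} For $R(s)=(s-1/2)_+$, take $x=1/2-n^{-1/4}$ and $y=1/2+n^{-1/4}$. Hoeffding's and Jensen's inequalities give $a=O(e^{-2\sqrt n})$ and $b\ge(1-o(1))n^{-1/4}$, while $\If/n\sim4n^{-1/2}$. So no bound $b\le C(a+\If/n)$ holds, although the objective is stable with $\beta=1/n$.

\subsection{Proofs for Section~\ref{sec:pop}: population values}

\begin{proof}[Proof of Corollary~\ref{cor:pop}]
For a supremum of averages, Jensen's inequality gives $\E\Phi(f_W;\cD)\le b$, as noted in~\cite{FF}. Apply Theorem~\ref{thm:fast}.

For CVaR, let $g(p)=\E\min\{1,\mathrm{Bin}(n,p)/k\}$. This is the Bernstein polynomial of a nondecreasing concave function, so it is nondecreasing and concave. Moreover, $g(0)=0$ and
\[
g(\bar\alpha)=1-\tfrac12\E|\mathrm{Bin}(n,\bar\alpha)/k-1|\ge1-\frac1{2\sqrt k}.
\]
These facts and Jensen's inequality give
\[
\Bigl(1-\frac1{2\sqrt k}\Bigr)\min\{1,p/\bar\alpha\}\le g(p)\le\min\{1,p/\bar\alpha\}.
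\]
Condition on $W$, substitute for $p$ the population probability that the loss exceeds $\tau$, and integrate over $\tau$. By~\eqref{eq:layer} and its population version,
\[
\Bigl(1-\frac1{2\sqrt k}\Bigr)\E\Phi(f_W;\cD)\le b\le\E\Phi(f_W;\cD)\le1 .
\]
Theorem~\ref{thm:fast} with $\beta=1/k$ gives the first CVaR bound. Feasible weights satisfy $\|q\|_2^2\le n/\bar\alpha$, so Corollary~\ref{cor:convex} applies with $L=k^{-1/2}$ and gives the second.
\end{proof}

\end{document}
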